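# Optimal Accuracy of Integrated Network Localization and Formation Maneuver Control Under Bounded Noise and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the best accuracy with which single-integrator agents in $\mathbb R^d$ ($d\ge2$) can hold a nondegenerate leader-follower formation. Each agent measures relative positions, bearings, distances, angles, or ratios of distances in its own frame. Noise and drift are bounded by a known $\varepsilon$. If every follower is connected to a leader, the smallest worst-case steady-state error is $\Theta(\varepsilon^{1/k})$ as $\varepsilon\to0$, where $k\in\{1,2,3\}$ is given by a rank test. Otherwise it is infinite. The lower bound holds for every deterministic causal controller and is proved for a formation at rest. A distributed controller with bounded inputs attains it for bounded initial positions and maneuvers of bounded rate and scale. This controller uses synchronized probing by all agents, two-way communication, and relayed maneuver parameters. In the plane, or with a common orientation, $k\le2$. For generic formations in $\mathbb R^3$ whose followers have no compass and whose angle and ratio sensors have at least three neighbors, $k\le2$ holds exactly when a weighted sensing graph packs six spanning trees. For generic formations with $k\ge2$, every order-optimal controller must keep the agents moving forever with amplitude $\Theta(\varepsilon^{1/k})$.

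## I. Introduction

Agents that cannot measure their positions have to estimate them while they move into formation. Fang, Xie, and Li [1] solved this integrated problem for networks that mix five types of relative measurements. Their scheme needs no exciting motion. It does need $d+1$ leaders, a layered graph with $d+1$ neighbors per follower, a common orientation, and exact measurements. They suggest unaligned frames as an extension.

Other methods obtain information from motion. Stop-and-go, circular, and persistently exciting motions are used with distances in [2]–[4]. Persistently exciting targets relax bearing rigidity in [5], [6], and dither replaces direction measurements for rigid formations in [7]. Relative poses are recovered from measurements along trajectories in [8]–[10]. The dependence of calibration error on the spread of a trajectory is quantified in [11] for a vehicle and one relay. Table I summarizes the closest work.

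These two approaches raise two questions. (i) How accurately can a given network hold its formation, when the motion that improves localization is itself a formation error? (ii) When is such motion unavoidable? The works above analyze particular algorithms. Answering the questions requires a lower bound over all controllers and a controller that attains it. We know of no earlier result of this kind for formations.

**Table I. Comparison with existing results.**

| Work | Measurements | Setting | Conclusion |
|---|---|---|---|
| [1] | Five types, mixed | Layered $(d+1)$-rooted graph, common orientation | Convergence without noise |
| [2]–[4] | Distance | Prescribed or exciting motion | Convergence |
| [5], [6] | Bearing | Persistently exciting target | Convergence without rigidity |
| [7] | Distance | Rigid target, dither | Local convergence |
| [8]–[10] | Distance, bearing, or angle | Informative trajectories | Relative pose estimation |
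| This paper | Five types, mixed | Connected to a leader, drifting frames, two-way communication | Matching upper and lower error bounds |

The contributions, for the model of Section II, are as follows.

1. We introduce the *localizability order* $k$ of a network. It is 1, 2, or 3 whenever every follower is connected to a leader. The optimal worst-case error is $\Theta(\varepsilon^{1/k})$, and a distributed controller attains it (Theorems 1 and 6).
2. We characterize $k\le2$ by a tree-packing condition for generic mixed networks in $\mathbb R^3$, assuming that followers have no compass and that angle and ratio sensors have at least three neighbors (Theorem 2). For example, a generic range-only ring with one leader has optimal error $\Theta(\varepsilon^{1/2})$ with six agents and $\Theta(\varepsilon^{1/3})$ with seven.
3. For generic formations with $k\ge2$, we prove that persistent motion is necessary and determine its amplitude for every order-optimal controller (Theorem 4 and Corollary 1).

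Several ingredients have earlier sources. Treating a moving agent's trajectory as a rigid body appears in [9]. Testing observability through derivatives of the output is classical [12], as is using time-varying inputs to stabilize an unobservable target [13], [14]. Theorem 2 rests on the molecular theorem of Katoh and Tanigawa [15].

Section II states the problem, and Section III studies the localizability order. Section IV proves the lower bounds, and Section V designs the controller. Sections VI and VII contain examples and conclusions. Calculations for the individual sensor types are in the Appendix.

## II. Problem Statement

### A. Notations and Measurements

The agents are $\mathcal V=\{1,\dots,n\}$, and the leaders are $\mathcal V_l=\{1,\dots,m\}$, with $1\le m<n$. Agent $i$ has position $p_i\in\mathbb R^d$ and frame $R_i\in SO(d)$. We write $|\cdot|$ for the Euclidean norm, $\|x\|=\max_i|x_i|$ for a configuration, and $\bar a=a/|a|$. Rigid motions preserve orientation. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

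Agent $i$ senses a set $\mathcal N_i$ of other agents, which may be empty. Sensing need not be mutual. Let $\mathcal G$ be the simple undirected graph joining $i$ to each $j\in\mathcal N_i$. The network is *leader-connected* if every component of $\mathcal G$ contains a leader.

For distinct $j,l\in\mathcal N_i$, put $a=R_i^T(p_j-p_i)$ and $b=R_i^T(p_l-p_i)$. The five sensor types measure

$$
f=a,\qquad f=\bar a,\qquad f=|a|,\qquad f=\bar a\cdot\bar b,\qquad f=|a|/|b|. \tag{1}
$$

These are relative position, bearing, distance, angle (through its cosine), and ratio of distances. Each agent has one type and takes all measurements of that type among its neighbors. One such measurement is a *reading* $\mu$, owned by $i$. It involves two or three agents. For readings with two agents, all terms containing $b$ or $l$ are omitted below.

The nominal configuration $r=(r_1,\dots,r_n)$ satisfies the following condition throughout.

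**Assumption 1.** An agent that measures angles or ratios has at least two neighbors. The nominal positions in each reading are distinct, and they are not collinear if there are three.

### B. Target Formation and Control Objective

The dynamics and outputs are

$$
\dot p_i=R_iu_i+w_i,\qquad \dot R_i=W_iR_i,\qquad y_\mu=f_\mu+n_\mu. \tag{2}
$$

The signals $w_i$, $W_i=-W_i^T$, and $n_\mu$ are unknown and measurable, with norms at most $\varepsilon\in(0,1]$. If a denominator in (1) is zero, that reading is arbitrary. Collision avoidance is not considered.

The agents in a set $\mathcal V_c\supseteq\mathcal V_l$ have a *compass*, meaning that $R_i\equiv I$. The common orientation of [1] is the case $\mathcal V_c=\mathcal V$. Leaders also know their positions and have $w_i=0$.

As in [1], the target is

$$
p_i^*(t)=S(t)r_i,\qquad S(t)x=\beta(t)Q(t)x+\delta(t), \tag{3}
$$

where $Q(t)\in SO(d)$, and the maneuver $S$ is known to the leaders. Fix $M\ge\max(1,\|r\|)$. A *run* is a choice of

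- disturbances as in (2);
- initial positions with $\|p(0)\|\le M$, and arbitrary initial frames outside $\mathcal V_c$;
- a $C^1$ maneuver with $M^{-1}\le\beta\le M$ and $|\delta(0)|,|\dot\beta|,|\dot Q|,|\dot\delta|\le M$.

A *controller* is a deterministic causal rule that produces the inputs from the readings, the leaders' positions, and the maneuver, and that gives a unique solution on $[0,\infty)$ in each run. It may depend on the network, $M$, and $\varepsilon$. It may be centralized and have unlimited memory and speed. Its error and the optimal error are

$$
J=\sup_{\rm runs}\ \limsup_{t\to\infty}\|p(t)-p^*(t)\|,\qquad J^*(\varepsilon)=\inf_{\rm controllers}J. \tag{4}
$$

The objective is to find the order of $J^*(\varepsilon)$ and to attain it, for both tracking and localization, with a distributed controller. Constants denoted by $C$, or implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the network, $r$, $M$, and fixed design data.

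## III. Localizability Order

### A. Flexes and Their Order

Let $\gamma=(\gamma_1,\dots,\gamma_n)$ be rigid motions with rotation parts $E_i$, and write $\gamma x=(\gamma_ix_i)_i$. Define

$$
h_\mu(\gamma;x)=f_\mu\big(E_i^T(\gamma_jx_j-\gamma_ix_i),\,E_i^T(\gamma_lx_l-\gamma_ix_i)\big), \tag{5}
$$

and put $h_\mu(x)=h_\mu(\mathrm{id};x)$. This is the reading obtained when the agents believe they are at $x$ and their pose errors are $\gamma$.

A *twist* is an affine vector field with skew-symmetric linear part. Let $\mathfrak g$ be the space of tuples $X=(X_i)$ of twists

$$
X_i(x)=v_i+A_i(x-r_i)
$$

with $A_i=0$ on $\mathcal V_c$ and $v_i=0$ on $\mathcal V_l$. It carries the Euclidean norm of the entries of $(v_i,A_i)$. Put

$$
L_Xh_\mu(x)=\tfrac{d}{d\sigma}h_\mu(e^{\sigma X};x)\big|_{\sigma=0}.
$$

For scalar readings, $h_\mu(\tilde\gamma\gamma;x)=h_\mu(\tilde\gamma;\gamma x)$. For vector readings, the right side is multiplied by $E_i^T$. Hence every path with $d\gamma/d\sigma=X(\sigma)\circ\gamma$ satisfies

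$$
\Big|\tfrac d{d\sigma}h_\mu(\gamma(\sigma);x)\Big|=\big|L_{X(\sigma)}h_\mu(\gamma(\sigma)x)\big|. \tag{6}
$$

A function *vanishes to order $q$* at a point if its Taylor coefficients of degree less than $q$ are zero there.

**Definition 1.** Let $\Lambda_qX$ be the vector of Taylor coefficients of degree less than $q$ of all the functions $L_Xh_\mu$ at $r$. The elements of $F_q=\ker\Lambda_q\subseteq\mathfrak g$ are the *flexes of order $q$*, and $F_0=\mathfrak g$. The *localizability order* $k$ is the least $q$ such that every $X\in F_q$ has $v_1=\dots=v_n=0$. If there is no such $q$, then $k=\infty$.

Thus $k\ge1$, and $k$ is found by linear algebra. For distance sensors, $k=1$ is infinitesimal rigidity with the leaders pinned. The higher orders concern derivatives with respect to the agents' own motion. They differ from higher-order rigidity of a static framework.

### B. Hinges and Welds

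For a reading owned by $i$, write

$$
X_j(x)-X_i(x)=c_j+B_j(x-r_i), \tag{7}
$$

and likewise for $l$. The edge $ij$ is *welded* by $X$ if $X_j=X_i$. It is *hinged* if $X_j-X_i$ vanishes at $r_i$ and $r_j$. The next two lemmas hold for arbitrary tuples of twists and are proved in Appendix A.

**Lemma 1.** Suppose that $L_Xh_\mu$ vanishes to order two at $r$. Then all agents of $\mu$ have the same twist in each of the following cases:

1. $B_j=B_l=0$;
2. $\mu$ is a relative position or a bearing;
3. $d=2$;
4. $L_Xh_\mu$ vanishes to order three.

**Lemma 2.** Let $d=3$ and let $r$ be generic. Suppose that agent $i$ has at least three neighbors if it measures angles or ratios. Then $L_Xh_\mu$ vanishes to order two for all readings of $i$ if and only if every edge $ij$, $j\in\mathcal N_i$, is

- welded, when $i$ measures relative positions, bearings, or angles;
- hinged, when $i$ measures distances or ratios.

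**Theorem 1.** *Under Assumption 1, $k<\infty$ if and only if the network is leader-connected. In that case $k\le3$ and $F_{k+1}=\{0\}$. If also $d=2$ or $\mathcal V_c=\mathcal V$, then $k\le2$.*

*Proof.* A translation of a component without a leader belongs to every $F_q$. Now let the network be leader-connected. Every edge lies in a reading, and the leaders have zero twists. Lemma 1 therefore gives $F_3=\{0\}$, and it gives $F_2=\{0\}$ if $d=2$ or $\mathcal V_c=\mathcal V$.

It remains to show that $k=1$ implies $F_2=\{0\}$. Let $X\in F_2$, so that all $v_i=0$. Suppose that $A=A_j\ne0$ for some $j$. Let $U$ be the component of $j$ in the graph of relative-position and bearing readings. By Lemma 1, $A_i=A$ on $U$, so $U$ contains no leader. Choose $\zeta$ with $A\zeta\ne0$. Let $X'$ be the translation $A\zeta$ on $U$ and zero elsewhere.

The vector readings are unaffected by $X'$. For a scalar reading,

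$$
L_Xh_\mu(x)=\sum_i\partial_ih_\mu(x)A_i(x_i-r_i).
$$

This vanishes to order two, so $\partial_ih_\mu(r)A_i=0$ for every $i$. Hence $L_{X'}h_\mu(r)=\sum_{i\in U}\partial_ih_\mu(r)A\zeta=0$. Thus $X'\in F_1$, which contradicts $k=1$. ∎

### C. Graph Condition in 3-D Space

Give an edge of $\mathcal G$ weight 6 if one end senses the other by relative position, bearing, or angle, or if one end is a follower of degree one. Give all other edges weight 5. Form the multigraph $\widetilde{\mathcal G}$ by replacing each edge with as many parallel copies as its weight, merging the leaders, and deleting loops.

We use two published results.

- **Tree packing** [16], [17]. A multigraph has six edge-disjoint spanning trees if and only if, for every $q$, every partition of its vertices into $q$ parts has at least $6(q-1)$ crossing edges.
- **Molecular theorem** [15], in its hinge-concurrent form. Let $\mathcal H$ be a simple graph that has six edge-disjoint spanning trees after each edge is replaced by five copies. Place its vertices generically in $\mathbb R^3$. If twists assigned to the vertices hinge every edge, then they are all equal.

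**Theorem 2.** *Let $d=3$, let $r$ be generic, and let $\mathcal V_c=\mathcal V_l$. Suppose that the network is leader-connected and that every angle or ratio sensor has at least three neighbors. Then $k\le2$ if $\widetilde{\mathcal G}$ has six edge-disjoint spanning trees, and $k=3$ otherwise.*

*Proof.* Let $K$ be the space of $X\in\mathfrak g$ that weld the edges of weight 6 and hinge those of weight 5. By Lemma 2, $K$ consists of the elements of $F_2$ that also weld the edges at followers of degree one.

We first show that $k\le2$ if and only if $K=\{0\}$. Given $X\in F_2$, replace the twist of each follower of degree one by that of its neighbor. This changes no $v_i$ and gives an element of $K$. So $K=\{0\}$ implies $k\le2$.

Conversely, let $k\le2$ and $X\in K$. Then all $v_i=0$, so $A_i(r_j-r_i)=0$ on every edge. Hence $X_i=0$ at every vertex of degree at least two. A follower of degree one is welded to such a vertex or to a leader, so $X=0$.

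Suppose now that $K=\{0\}$. Partition the vertices of $\widetilde{\mathcal G}$ into $q$ parts. The tuples that are constant on each part and zero on the leaders' part form a space of dimension $6(q-1)$. A crossing weld imposes six linear conditions on this space, and a crossing hinge imposes five. The total crossing weight is therefore at least $6(q-1)$, and the six trees exist.

Finally, suppose that the six trees exist. Call $i$ and $j$ equivalent if $X_i=X_j$ for every $X\in K$. The leaders lie in one class, and every edge between classes has weight 5. Two distinct classes are joined by at most one edge. Otherwise their relative twist would always vanish at three noncollinear points, and so would be zero. The quotient graph $\mathcal H$ is thus simple. Identifying vertices preserves the existence of six edge-disjoint spanning trees, so the molecular theorem applies to $\mathcal H$.

Keep this partition fixed. Assign a twist to each class, with zero on the leaders' class, and consider the equations

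$$
(X_{[i]}-X_{[j]})(x_i)=(X_{[i]}-X_{[j]})(x_j)=0
$$

for all crossing edges $ij$. Their coefficients are integer polynomials in $x$. Place all agents of each class at one point, with these points generic. By the molecular theorem, the system then has only the zero solution. Some maximal minor is therefore a nonzero integer polynomial, and it does not vanish at $x=r$. Hence $K=\{0\}$. ∎

## IV. Limits on Accuracy and Necessity of Excitation

Fix a controller. Its *reference run* has $S\equiv\mathrm{id}$, $p(0)=r$, $R_i\equiv I$, and no disturbances. Denote its trajectory by $p^0$. If $p^0$ is bounded, its *excitation amplitude* is

$$
\omega=\lim_{t_*\to\infty}\ \sup_{t,t'\ge t_*}\|p^0(t)-p^0(t')\|. \tag{8}
$$

Thus $\omega=0$ exactly when $p^0$ converges.

**Lemma 3.** Let $p^0$ be bounded. Let $\gamma(0)=\mathrm{id}$ and $d\gamma/d\sigma=X(\sigma)\circ\gamma$ on $[0,\sigma_1]$, with $X(\sigma)\in\mathfrak g$ continuous. Suppose that

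$$
|h_\mu(\gamma(\sigma);p^0(t))-h_\mu(p^0(t))|\le\varepsilon \tag{9}
$$

for all $\mu$, all $\sigma$, and all $t\ge t_*$. Then some run with $S\equiv\mathrm{id}$ has $p(t)=\gamma(\sigma_1)p^0(t)$ for all large $t$.

*Proof.* Let $\sigma(t)$ be zero until $t_*$, increase slowly to $\sigma_1$, and then stay constant. Put $p=\gamma(\sigma(t))p^0$ and $R_i=E_i(\sigma(t))$. With the reference inputs, these functions solve (2) for $w_i=\dot\sigma X_i(p_i)$ and $W_i=\dot\sigma A_i$. These drifts are admissible if $\dot\sigma$ is small enough. By (9), admissible noise makes all readings equal to those of the reference run. The leaders' positions also agree. The controller therefore produces the reference inputs. ∎

**Theorem 3.** *Under Assumption 1, every controller satisfies $J\ge\varepsilon^{1/k}/C$ if the network is leader-connected, and $J=\infty$ otherwise.*

*Proof.* A component without a leader can drift at constant velocity without changing any reading. The error is unbounded in that run or in the reference run.

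Let the network be leader-connected. By the definition of $k$, some $X\in F_{k-1}$ has $\max_i|v_i|=1$. Near $r$,

$$
|L_Xh_\mu(x)|\le C\|x-r\|^{k-1}.
$$

We may assume that $J$ is below a small constant. Take $J'>J$ below the same constant, and take $t_*$ such that $\|p^0(t)-r\|\le J'$ for $t\ge t_*$. Let $\gamma(\sigma)=e^{\sigma X}$ and $\sigma_1=5J'$. The configurations $\gamma(\sigma)p^0(t)$ stay within $CJ'$ of $r$. By (6), the left side of (9) is at most $C(J')^k$.

For an agent with $|v_i|=1$,

$$
\gamma_i(\sigma_1)p_i^0(t)-p_i^0(t)=5J'v_i+O((J')^2). \tag{10}
$$

If (9) held, Lemma 3 would give a run with error at least $3J'>J$. Hence $C(J')^k>\varepsilon$. Let $J'$ decrease to $J$. ∎

Let $\Lambda_q(x)$ be defined like $\Lambda_q$, but with Taylor expansion at $x$. Call $r$ *regular* if $\Lambda_{k-1}(x)$ has constant rank for $x$ near $r$. This is the analogue of the regular points of Asimow and Roth [18]. Every generic $r$ is regular. Indeed, the minors are analytic and algebraic over $\mathbb Q(x)$, so a minor that vanishes at a generic point vanishes near it.

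**Theorem 4.** *Under Assumption 1, let $2\le k<\infty$ and let $r$ be regular. Every controller satisfies*

$$
J\ge1/C\qquad\text{or}\qquad J\,\omega^{k-1}\ge\varepsilon/C. \tag{11}
$$

*Proof.* Assume that $J$ is small, and take $X$, $J'$, and $t_*$ as in the preceding proof. Given $\omega'>\omega$, increase $t_*$ so that $\|p^0(t)-r'\|\le\omega'$ for $t\ge t_*$, where $r'=p^0(t_*)$.

Let $X[x]$ be the orthogonal projection of $X$ onto $\ker\Lambda_{k-1}(x)$. By regularity it is smooth near $r$, and $X[r]=X$. For $x$ and $x'$ near $r$, Taylor's theorem gives

$$
|L_{X[x]}h_\mu(x')|\le C\|x'-x\|^{k-1}.
$$

Solve $d\gamma/d\sigma=X[\gamma r']\circ\gamma$ on $[0,5J']$ with $\gamma(0)=\mathrm{id}$. Rigid motions preserve distances, so $\|\gamma p^0(t)-\gamma r'\|\le\omega'$. By (6), the left side of (9) is at most $CJ'(\omega')^{k-1}$. Since $X[\gamma r']=X+O(J')$, equation (10) still holds. So (9) must fail, and $CJ'(\omega')^{k-1}>\varepsilon$. Let $J'\downarrow J$ and $\omega'\downarrow\omega$. ∎

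**Remark 1.** Both theorems use arbitrarily slow drift. They remain true, with the same constants, if the drift bound is replaced by any positive number and the noise bound stays $\varepsilon$.

## V. Control Design for the Agents

In this section the network is leader-connected. The agents have a common clock and communicate in both directions along $\mathcal G$, without noise or delay. The leaders relay $S$ along a spanning forest rooted at the leaders.

Agent $i$ keeps estimates $(\hat p_i,\hat R_i)$. Between resets,

$$
\dot{\hat p}_i=\hat R_iu_i,\qquad \dot{\hat R}_i=0. \tag{12}
$$

It can therefore steer $\hat p_i$ along any prescribed Lipschitz path. Its *pose error* is the rigid motion

$$
\Gamma_i x=p_i+R_i\hat R_i^T(x-\hat p_i).
$$

Between resets, (2) and (12) give

$$
\tfrac d{dt}\Gamma_ix=w_i+W_iR_i\hat R_i^T(x-\hat p_i). \tag{13}
$$

So only drift changes the pose error between resets.

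A *probing table of degree $q$* is a list $z^1,\dots,z^N\in\mathbb R^{nd}$ with $\|z^\nu\|\le1$ and the following property. For each reading, no nonzero polynomial of degree at most $q$ in the coordinates of its agents vanishes on the whole list. Any $N=\binom{3d+q}{q}$ generic points of the unit ball form such a table, so $N$ does not depend on $n$.

### A. Acquisition Mode

This mode is used once, on $[0,2]$. Take a table of degree 8. On $[0,1]$, each agent applies a piecewise constant input with $\int_0^{\nu/N}u_i\,dt=z_i^\nu$. Readings are recorded at the times $\nu/N$.

Put $P_ix=p_i(0)+R_i(0)x$. For a reading owned by $i$, let $T_j=P_i^{-1}P_j$ and $T_l=P_i^{-1}P_l$. At time $\nu/N$, the argument of the reading is within $C_0\varepsilon$ of

$$
\xi(T;z^\nu)=(T_jz_j^\nu-z_i^\nu,\ T_lz_l^\nu-z_i^\nu),
$$

where $C_0$ is a known constant.

The owner selects rigid motions $\hat T_j,\hat T_l$, with translations of length at most $2M$, that are *consistent* with the data. This means that, for each $\nu$, some argument within $C_0\varepsilon$ of $\xi(\hat T;z^\nu)$ could have produced the recorded value. The true motions are consistent, so a choice exists. The size of this feasibility problem does not depend on $n$.

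**Lemma 4.** Every consistent choice satisfies $\hat T=T+O(\varepsilon)$, uniformly over all runs.

The proof is in Appendix B. It covers coincident and collinear initial positions.

Composing these motions or their inverses along the forest gives $\hat P_i=P_i+O(\varepsilon)$, with equality for leaders. At time 1, agent $i$ sets $\hat p_i=\hat P_iz_i^N$. It takes $\hat R_i$ to be the rotation part of $\hat P_i$, or $I$ if it has a compass. On $[1,2]$ it follows

$$
\hat p_i(t)=(2-t)\hat p_i(1)+(t-1)p_i^*(t).
$$

The inputs are bounded independently of $\varepsilon$. By (13),

$$
\hat p(2)=p^*(2),\qquad \Gamma(2)=\mathrm{id}+O(\varepsilon). \tag{14}
$$

### B. Tracking Mode

Take a table of degree $k$. Put $H=\Lambda_k^T\Lambda_k$ and $H'=\Lambda_{k+1}^T\Lambda_{k+1}$. Choose $\kappa>0$ with $\kappa(H+H')\preceq I$. For a small constant $\eta>0$, fixed in the proof below, set

$$
\rho=(\varepsilon/\eta^3)^{1/k},\qquad t_s=2+s\rho,\qquad S_s=S(t_s-n\rho). \tag{15}
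$$

The delay in $S_s$ allows its parameters $\beta_s,Q_s,\delta_s$ to travel one hop per period. In period $[t_s,t_{s+1}]$ the agents take the following steps.

1. **Probe.** Each agent steers its estimate along straight segments so that $\hat p_i(t_s+\nu\rho/N)=S_s(r_i+\rho z_i^\nu)$ for $\nu=1,\dots,N$. Readings are recorded at these times.
2. **Form residuals.** The owner multiplies relative positions by $\beta_s^{-1}Q_s^T\hat R_i$, bearings by $Q_s^T\hat R_i$, and distances by $\beta_s^{-1}$. Angles and ratios are unchanged. It then subtracts $h_\mu(r+\rho z^\nu)$.
3. **Fit.** For each reading, the owner fits the residuals by least squares with a polynomial of degree at most $k$ in the offsets $\rho z^\nu$ of that reading's agents. Let $Y_q$ collect all fitted coefficients of degree less than $q$.
4. **Reset.** At $t_{s+1}$, form

$$
\hat X=\kappa\Big(\Lambda_k^TY_k+\frac\rho\eta\Lambda_{k+1}^TY_{k+1}\Big)\in\mathfrak g. \tag{16}
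$$

With $\hat A_i$ the linear part of $\hat X_i$, agent $i$ updates

$$
\hat p_i\leftarrow S_se^{\hat X_i}S_s^{-1}\hat p_i,\qquad \hat R_i\leftarrow Q_se^{\hat A_i}Q_s^T\hat R_i. \tag{17}
$$

**Remark 2.** The rows of $\Lambda_q$ for one reading involve only that reading's agents and their nominal positions. Computing (16) thus takes one message of $d(d+1)/2$ numbers from each agent to each sensed neighbor per period. The gains $\kappa$ and $\eta$ are chosen offline from the nominal network. The first term in (16) corrects positions. The second slowly corrects the frame errors that the first cannot detect.

**Theorem 5.** *Under Assumption 1, let the network be leader-connected. There are $\eta,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every run of this controller satisfies $\|u(t)\|\le C$ for all $t$, and*

$$
\|p(t)-p^*(t)\|+\|\hat p(t)-p(t)\|\le C\varepsilon^{1/k},\qquad t\ge2. \tag{18}
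$$

*Proof.* Until $\eta$ is fixed, all constants are independent of $\eta$, $\varepsilon$, and $s$. We take $\varepsilon_0$ so small that $\rho\le\eta^3$ and $n\rho\le1$. Recall that $\varepsilon=\eta^3\rho^k$.

Write $S_s^{-1}\Gamma(t_s)S_s=e^{X_s}$ with $X_s\in\mathfrak g$, where $\Gamma(t_s)$ is taken after the reset. Let $X^\perp$ be the component of $X$ orthogonal to $F_k$. We prove by induction that

$$
|X_s|\le\eta^2,\qquad |X_s^\perp|\le\rho,\qquad \hat p(t_s)=S_sr+O(\rho). \tag{19}
$$

For $s=0$ this follows from (14) when $\eta$ is small. Assume (19), and write $X=X_s$.

*Step 1: the fitted coefficients.* By (13), $S_s^{-1}\Gamma S_s$ changes by $O(\varepsilon\rho)$ during the period. The residuals are therefore

$$
\Delta_X(r+\rho z^\nu)+O(\varepsilon),\qquad \Delta_X(x)=h(e^X;x)-h(x),
$$

where $h$ stacks the $h_\mu$. The Taylor remainder of $\Delta_X$ after degree $k$ is $O(\rho^{k+1})$ on these points. The table is fixed, so each fitted coefficient of degree $q\le k$ differs from the Taylor coefficient of $\Delta_X$ by

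$$
O\big((\varepsilon+\rho^{k+1})\rho^{-q}\big)=O(\eta^3\rho^{k-q}). \tag{20}
$$

*Step 2: the nonlinear terms.* The Taylor coefficients of $\Delta_X$ of degree less than $q$ equal $\Lambda_qX+\mathcal R_q(X)$. Here $\mathcal R_q$ is smooth, $\mathcal R_q(X)=O(|X|^2)$, and its derivative is $O(|X|)$.

The function $\mathcal R_k$ vanishes on $F_k$. Indeed, if $Z\in F_k$, then all its components $v_i$ are zero. So $e^{\sigma Z}$ fixes $r$ and preserves $\|x-r\|$. By (6), $\Delta_Z(x)=O(\|x-r\|^k)$, and hence $\mathcal R_k(Z)=0$.

Comparing $X$ with $X-X^\perp$ now gives $\mathcal R_k(X)=O(|X||X^\perp|)$. Together with (19) and (20), this yields

$$
Y_k=\Lambda_kX+O(\eta^2\rho),\qquad Y_{k+1}=\Lambda_{k+1}X+O(\eta^3).
$$

Since $HX=HX^\perp$, it follows that

$$
\hat X=\kappa\Big(H+\frac\rho\eta H'\Big)X+O(\eta^2\rho),\qquad \hat X=O(\rho). \tag{21}
$$

*Step 3: the update.* Up to the drift $O(\varepsilon\rho)$, the reset (17) replaces $e^X$ by $e^Xe^{-\hat X}$. The logarithm of this product is $X-\hat X+O(|X||\hat X|)$. Passing from $S_s$ to $S_{s+1}$ conjugates by $S_s^{-1}S_{s+1}=\mathrm{id}+O(\rho)$, which changes the logarithm by $O(\eta^2\rho)$. Therefore

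$$
X_{s+1}=\Big(I-\kappa H-\kappa\frac\rho\eta H'\Big)X_s+O(\eta^2\rho). \tag{22}
$$

By Theorem 1, $H'$ is positive definite. Choose $\lambda>0$ such that $\kappa H'\succeq\lambda I$ on $\mathfrak g$ and $\kappa H\succeq\lambda I$ on $F_k^\perp$. The symmetric matrix in (22) has its spectrum in $[0,1-\lambda\rho/\eta]$. Taking norms in (22), and then in its projection onto $F_k^\perp$, gives

$$
|X_{s+1}|\le\eta^2-\lambda\eta\rho+C\eta^2\rho,\qquad
|X_{s+1}^\perp|\le(1-\lambda)\rho+C\eta\rho. \tag{23}
$$

Fix $\eta$ so small that $C\eta\le\lambda$. The first two bounds in (19) then persist.

Just before the reset, $\hat p=S_s(r+\rho z^N)$. The reset moves $\hat p$ by $O(\rho)$, and $S_{s+1}r-S_sr=O(\rho)$. So the third bound persists too, with a constant that does not grow with $s$.

*Step 4: the errors and inputs.* Throughout the period, $\hat p=S_sr+O(\rho)$. Elements of $F_k$ have all $v_i=0$, so

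$$
|e^{X_i}r_i-r_i|\le|v_i|\le|X^\perp|\le\rho.
$$

Since $p_i=\Gamma_i\hat p_i$, we obtain $p=S_sr+O(\rho)$. Also $p^*=S_sr+O(\rho)$. This proves (18). Each segment has length $O(\rho)$ and takes time $\rho/N$, so the inputs are bounded. ∎

### C. Optimal Accuracy

Theorems 1, 3, and 5 together give the main result.

**Theorem 6.** *Consider the model of Section II under Assumption 1. If the network is not leader-connected, then $J^*(\varepsilon)=\infty$. Otherwise its localizability order $k$ belongs to $\{1,2,3\}$, and*

$$
J^*(\varepsilon)=\Theta(\varepsilon^{1/k})\qquad(\varepsilon\to0).
$$

*With the clock and communication assumed in this section, a distributed controller with bounded inputs achieves this order for both the tracking error and the position estimation error.*

**Corollary 1.** Under Assumption 1, let the network be leader-connected and let $r$ be regular.

1. If $k\ge2$, every family of controllers with $J=O(\varepsilon^{1/k})$ has $\omega=\Theta(\varepsilon^{1/k})$ as $\varepsilon\to0$. Every controller whose reference run converges has $J\ge1/C$, however small $\varepsilon$ is.
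2. If $k=1$ and $\mathcal V_c=\mathcal V$, then $J=O(\varepsilon)$ is achieved for small $\varepsilon$ without probing after the acquisition mode, and the reference run converges to $r$.

*Proof.* The first statement follows from (11) and $\omega\le2J$.

In the second case $F_1=\{0\}$, so $X=X^\perp$. Use the single offset $z^1=0$, let $Y_1$ be the residual, and put $\hat X=\kappa\Lambda_1^TY_1$. Then $Y_1=\Lambda_1X+O(|X|^2+\varepsilon)$. The second inequality in (23) holds as before and implies the first bound in (19). So the proof of Theorem 5 applies. In the reference run, $X_{s+1}=(I-\kappa H)X_s+O(|X_s|^2)$. Hence $X_s\to0$ and $p^0\to r$. ∎

Thus, for regular formations with a common orientation, optimal accuracy requires persistent excitation exactly when $k\ge2$.

## VI. Examples

In these examples $r$ is generic in $\mathbb R^3$, there is one leader, and no follower has a compass. With distance sensors alone, a rotation of the followers about the leader belongs to $F_1$, so $k\ge2$.

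*A chain.* Let the leader 1 and the followers 2 and 3 be joined by distance readings on the edges 12 and 23. The edge 12 is a bridge of weight 5, so $J^*=\Theta(\varepsilon^{1/3})$. To see where the exponent comes from, rotate both followers and their frames through an angle $\sigma$ about the line $r_1r_2$. This displaces agent 3 by order $\sigma$. While the agents stay within $\rho$ of their targets, the readings change by only $O(\sigma\rho^2)$. A displacement of order $\rho$ is therefore hidden when $\rho^3$ is small compared with $\varepsilon$.

*A ring.* Let each of $n\ge3$ agents measure its distance to the next. The packing condition is $5q\ge6(q-1)$ for $2\le q\le n$. Hence

$$
J^*=\Theta(\varepsilon^{1/2})\quad(n\le6),\qquad J^*=\Theta(\varepsilon^{1/3})\quad(n\ge7).
$$

If some of the agents measure a bearing instead, the same count gives $k\le2$ exactly when at most six distance sensors remain. Giving every agent a compass also yields $k\le2$, by Theorem 1.

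*Sparse graphs.* In a 3-edge-connected graph, a partition into $q\ge2$ parts has at least $3q/2$ crossing edges. Their total weight is at least $15q/2$. Every such range-only network therefore has $J^*=\Theta(\varepsilon^{1/2})$. This includes cubic graphs with $3n/2$ edges, about half of the $3n-6$ edges needed for generic rigidity.

## VII. Conclusion

For the five relative measurement types, the optimal worst-case accuracy of a nondegenerate leader-connected formation has order $\varepsilon$, $\varepsilon^{1/2}$, or $\varepsilon^{1/3}$. The localizability order decides which case occurs, and a distributed controller attains the same order as the best centralized one.

The results concern the dependence on $\varepsilon$ for a fixed network. The constants, the input bound, and the probing tables have not been optimized. Unlike the scheme of [1], the controller uses two-way communication and passes the maneuver parameters to the followers. Leaders that cannot probe, stochastic noise, and the gains available along particular maneuvers are not treated.

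## Appendix

### A. Proofs of Lemmas 1 and 2

Use the coordinates $a=x_j-x_i$, $b=x_l-x_i$, and $\zeta=x_i-r_i$. Differentiating (5) and using (7) gives $L_Xh_\mu=\Psi(a,b)+\Phi(a,b)\zeta$, where

$$
\Psi=f_a(c_j+B_ja)+f_b(c_l+B_lb),\qquad \Phi=f_aB_j+f_bB_l.
$$

Here $f_a$ and $f_b$ are the partial derivatives of $f$. Thus $L_Xh_\mu$ vanishes to order $q$ exactly when $\Psi$ vanishes to order $q$ and $\Phi$ vanishes to order $q-1$ at the nominal point $(a_0,b_0)$. Composing a scalar $f$ with a local diffeomorphism does not change these conditions. We work them out for $q=2$.

*Relative position.* Here $\Phi=B_j$ and $\Psi=c_j+B_ja$. So $B_j=0$ and $c_j=0$.

*Bearing.* Here $f_a=(I-\bar a\bar a^T)/|a|$. The condition $\Phi(a_0)=0$ says that $B_j$ has rank at most one. Since $B_j$ is skew-symmetric, it is zero. Next, $\Psi(a_0)=0$ gives $c_j=\theta a_0$ for a scalar $\theta$. The derivative of $\Psi$ along $\tau\perp a_0$ is $-\theta\tau/|a_0|$. So $c_j=0$.

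*Distance.* Replace $f$ by $|a|^2/2$. Then $\Psi=a\cdot c_j$ and $\Phi=a^TB_j$. Vanishing to order two is equivalent to

$$
c_j=0,\qquad B_ja_0=0. \tag{24}
$$

This says that $ij$ is hinged.

*Ratio of distances.* Replace $f$ by $\log|a|-\log|b|$. Then

$$
\Psi=\frac{a\cdot c_j}{|a|^2}-\frac{b\cdot c_l}{|b|^2},\qquad
\Phi=\frac{a^TB_j}{|a|^2}-\frac{b^TB_l}{|b|^2}.
$$

Inversion is a local diffeomorphism, so vanishing to order two is equivalent to

$$
c_j=c_l=0,\qquad \frac{B_ja_0}{|a_0|^2}=\frac{B_lb_0}{|b_0|^2}. \tag{25}
$$

*Angle.* Put $\alpha=\bar b-f\bar a$, $\alpha'=\bar a-f\bar b$, and $D=B_j-B_l$. Then $f_a=\alpha^T/|a|$, $f_b=\alpha'^T/|b|$, and

$$
\Psi=\frac{\alpha\cdot c_j}{|a|}+\frac{\alpha'\cdot c_l}{|b|}+\bar b^TD\bar a.
$$

Use $1/|a|$, $1/|b|$, $\bar a$, and $\bar b$ as coordinates. For the rest of this case, all quantities are evaluated at the nominal point, where $f^2\ne1$. The value of $\Psi$ and its derivatives in the first two coordinates give

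$$
\alpha\cdot c_j=\alpha'\cdot c_l=\bar b^TD\bar a=0.
$$

Hence $c_j=\theta_ja+c_j^\perp$ and $c_l=\theta_lb+c_l^\perp$, where $c_j^\perp$, $c_l^\perp$, $D\bar a$, and $D\bar b$ are all orthogonal to the plane of $a$ and $b$. Varying $\bar a$ by $\tau\perp a$ and $\bar b$ by $\tau'\perp b$ changes $\Psi$ to first order by

$$
\tau\cdot\Big(-\theta_j\bar b-D\bar b-\frac{fc_j^\perp}{|a|}+\frac{c_l^\perp}{|b|}\Big)
+\tau'\cdot\Big(-\theta_l\bar a+D\bar a+\frac{c_j^\perp}{|a|}-\frac{fc_l^\perp}{|b|}\Big).
$$

Variations within the plane give $\theta_j=\theta_l=0$. The remaining variations and the condition $\Phi=0$ then give

$$
c_j,c_l\perp a,b,\qquad D\bar a=\frac{fc_l}{|b|}-\frac{c_j}{|a|},\qquad D\bar b=\frac{c_l}{|b|}-\frac{fc_j}{|a|}, \tag{26}
$$

$$
B_j\alpha/|a|+B_l\alpha'/|b|=0. \tag{27}
$$

*Proof of Lemma 1.* Case 2 was shown above. Case 1 follows from case 2 and (24)–(26), using $f^2\ne1$ for angles.

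In case 3, all skew-symmetric matrices are multiples of one invertible matrix. The pairs $a_0,b_0$ and $\alpha,\alpha'$ are linearly independent. So (24), (25), and (27) each force $B_j=B_l=0$, and case 1 applies.

In case 4, fix any $\zeta$. The function $\Phi\zeta=f_aB_j\zeta+f_bB_l\zeta$ vanishes to order two. It is the function $\Psi$ for the constant relative twists $B_j\zeta$ and $B_l\zeta$. By case 1 these vectors are zero. Thus $B_j=B_l=0$, and case 1 applies again. ∎

*Proof of Lemma 2.* Welds make $L_Xh_\mu$ identically zero, and hinges satisfy (24) and (25). This proves sufficiency. Necessity has been shown for readings with two agents. For the other two types, put $a_j=r_j-r_i$ for $j\in\mathcal N_i$. Any three of these vectors are linearly independent.

For ratios, (25) gives $c_j=0$ and shows that $B_ja_j/|a_j|^2$ does not depend on $j$. This common vector is orthogonal to every $a_j$, so it is zero. All the edges are therefore hinged.

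For angles, (26) makes each $c_j$ orthogonal to three independent vectors, so $c_j=0$. Then $B_j-B_l$ vanishes on a plane and is zero. By (27), the common matrix $B$ annihilates a nonzero vector in each plane $\operatorname{span}(a_j,a_l)$. If $B\ne0$, its kernel is a line contained in all these planes. The three planes given by three independent vectors have no common line. So $B=0$, and all the edges are welded. ∎

### B. Proof of Lemma 4

For $\xi=(a,b)$ and $\xi'=(a',b')$, define a polynomial $\Pi(\xi,\xi')$ of degree at most 8 as follows.

| Type | $\Pi(\xi,\xi')$ |
|---|---|
| Relative position | $a'-a$ |
| Bearing | $a\wedge a'$ |
| Distance | $\lvert a'\rvert^2-\lvert a\rvert^2$ |
| Angle | $(a'\cdot b')^2\lvert a\rvert^2\lvert b\rvert^2-(a\cdot b)^2\lvert a'\rvert^2\lvert b'\rvert^2$ |
| Ratio | $\lvert b\rvert^2\lvert b'\rvert^2\big(\lvert a'\rvert^2\lvert b\rvert^2-\lvert a\rvert^2\lvert b'\rvert^2\big)$ |

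This polynomial is zero if the reading is undefined at $\xi$ or $\xi'$. Otherwise $|\Pi|\le C|f(\xi)-f(\xi')|$ on bounded sets. Hence $\Pi=O(\varepsilon)$ whenever two bounded arguments could have produced the same recorded value.

Both $T$ and $\hat T$ are consistent, so $\Pi(\xi(T;z),\xi(\hat T;z))=O(\varepsilon)$ on the table. The table has degree 8, so all coefficients of this polynomial in $z$ are $O(\varepsilon)$.

Put $x_i=z_i$, $x_j=T_jz_j$, and $\gamma_j=\hat T_jT_j^{-1}$, and likewise for $l$. This change of variables and its inverse are uniformly bounded. Thus

$$
\Pi_\gamma(x)=\Pi\big((x_j-x_i,\,x_l-x_i),\ (\gamma_jx_j-x_i,\,\gamma_lx_l-x_i)\big)
$$

has coefficients $O(\varepsilon)$, and $\gamma$ lies in a fixed compact set. We prove two facts about the smooth map $\gamma\mapsto\Pi_\gamma$.

*It vanishes only at the identity.* Suppose that $\Pi_\gamma\equiv0$. By symmetry it suffices to show that $\gamma_j=\mathrm{id}$.

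- For relative positions and distances, set $x_i=x_j$.
- For bearings, $(x_j-x_i)\wedge(\gamma_jx_j-x_j)=0$ for every $x_i$. Since $d\ge2$, this gives $\gamma_jx_j=x_j$.
- For ratios, cancel the nonzero polynomial $|b|^2|b'|^2$ and set $x_i=x_j$. This gives $|\gamma_jx_j-x_j|^2|x_l-x_j|^2\equiv0$.
- For angles, suppose that $a'=\gamma_jx_j-x_j\ne0$ for some $x_j$. Choose $x_l$ so that $b=x_l-x_j$ and $b'=\gamma_lx_l-x_j$ are nonzero. Set $x_i=x_j-t\tau$ with $|\tau|=1$, divide by $t^2$, and let $t\to0$. Then $(a'\cdot b')^2|b|^2=(\tau\cdot b)^2|a'|^2|b'|^2$ for every unit vector $\tau$. The right side is not constant in $\tau$, which is a contradiction.

*Its derivative at the identity is injective.* Suppose that the derivative vanishes in the direction $(X_j,X_l)$, and put $X_i=0$. On the dense open set where the relative positions in the reading and the value $f$ are all nonzero, the formulas for $\Pi$ give $L_Xh_\mu=0$. For bearings this uses $L_Xh_\mu\perp h_\mu$. By continuity, $L_Xh_\mu$ vanishes near $r$. Lemma 1 then gives $X_j=X_l=0$.

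By these two facts and compactness, the norm of the coefficients of $\Pi_\gamma$ is at least $\operatorname{dist}(\gamma,\mathrm{id})/C$. Hence $\gamma=\mathrm{id}+O(\varepsilon)$, and $\hat T=T+O(\varepsilon)$. ∎
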